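# The Worst-Case Iteration Count of the Panier–Tits Algorithm for Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint imposed over an interval is expensive to linearize at every point of a mesh. The algorithm of Panier and Tits linearizes it only at maximizers and local maximizers, and secures global convergence by remembering earlier gradients, discounted according to distance. We determine what this costs. Suppose that gradients are bounded and Lipschitz continuous in the design variables, and that function values at the iterates are bounded. Then the inner loop with tolerance $\epsilon$ ends within $O(\epsilon^{-5/2})$ iterations, for both line searches proposed with the algorithm. The exponent is exact: for each sufficiently small tolerance in the algorithm's schedule it is attained, in exact arithmetic, on a linear problem in five variables. If no gradient is ever discarded, it is attained in $O(1/\epsilon)$ variables. These examples vary rapidly along the interval, but a linear example in three variables, with gradients uniformly Lipschitz along the interval, still requires on the order of $\epsilon^{-2}$ iterations or more. Replacing the distance in the discount by its $p$th power, $1\le p<2$, changes the exact exponent to $3/2+1/p$.

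**Key words.** Semi-infinite optimization, feasible directions, bundle methods, worst-case complexity

## 1. Introduction

A design requirement on a time or frequency response must hold for a continuum of parameter values. After discretization it becomes a long list of constraints, and much of the work of an optimization method goes into differentiating them. We study one way of saving this work on the model problem

$$(P)\qquad \text{minimize } f(x)\ \text{ s.t. }\ \phi(x,\omega)\le 0\quad\forall\,\omega\in[0,1],\qquad x\in\mathbb R^n .$$

Polak and Mayne [1] use the gradients at all nearly active mesh points. Gonzaga, Polak and Trahan [2] use only those at nearly active local maximizers. Panier and Tits [3] showed that the second method can fail on a coarse mesh. They repaired it with a device from nonsmooth optimization [4,5]: gradients from earlier iterates and rejected trial points are stored, and their influence decreases with distance. Their convergence theorem gives no rate, and we know of no later iteration bound, upper or lower, for their algorithm.

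The closest quantitative results concern other methods and other measures of stationarity. The tolerance $\epsilon$ of [3] bounds the square of a gradient residual, and we quote all rates on that scale.

- Steepest descent has worst-case exponent $1$ on smooth problems [6].
- Proximal bundle methods for convex problems are analyzed in [7,8].
- On weakly convex problems, subgradient and bundle methods need $O(\epsilon^{-2})$ iterations [9,10]. Li and Pan [11] showed that this is optimal for deterministic first-order methods in unrestricted dimension.
- The randomized method of Zhang *et al.* [12] for Lipschitz functions needs $\tilde O(\epsilon^{-5/2})$ evaluations when used with sampling radius $\epsilon$ and residual $\sqrt\epsilon$.

A maximum of uniformly smooth functions is weakly convex. One might therefore expect the algorithm of [3] to have exponent at most $2$, and to do much better on linear problems with few variables. We show that its exponent is exactly $5/2$, and that linear problems in five variables attain it. On these problems the algorithm evaluates $\Omega(\epsilon^{-7/2})$ gradients, whereas differentiating at every mesh point in every iteration would cost $O(\epsilon^{-2})$.

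The upper bound adapts the classical null-step estimate (see [13,7]), with bookkeeping similar to that of [12]. The main contribution is the lower bound. Its feasible set is a long tube with a spindle-shaped cross-section. At one tip of the spindle, the algorithm spends about $1/\epsilon$ iterations finding the way out. It then takes one step of length about $\epsilon$, which makes everything it has stored obsolete and lands it at the opposite tip. This happens about $\epsilon^{-3/2}$ times.

Section 2 describes the algorithm and Section 3 proves the upper bound. Section 4 builds a hard problem from any system of vectors that satisfies a certain condition. Section 5 supplies three such systems, and Section 6 discusses consequences and limitations.

## 2. Preliminaries

In [3], $f$ and $\phi$ are continuous and have continuous gradients in $x$. In addition, at any point where $\max_\omega\phi(x,\omega)\ge0$, the convex hull of the gradients at the maximizers must not contain the origin. All our examples satisfy these hypotheses. For the upper bound we use the following one, in which $\nabla\phi$ stands for $\nabla_x\phi$.

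**Assumption 1.** For some $G\ge1$ and $L\ge0$, the maps $\nabla f$ and $\nabla\phi(\cdot,\omega)$, $\omega\in[0,1]$, are $L$-Lipschitz and bounded in norm by $G$.

Let $\Omega_q=\{0,1/q,\dots,1\}$, let $\psi(x)=\max_{\omega\in\Omega_q}\phi(x,\omega)$, and let $\psi^+=\max\{0,\psi\}$. From now on, *feasible* and *maximizer* refer to the current mesh. A *left local maximizer* at $x$ is a mesh point where $\phi(x,\cdot)$ is larger than at the left neighbor and no smaller than at the right neighbor. A missing neighbor imposes no condition. The set $E(x)$ consists of the maximizers and of the left local maximizers with $\phi(x,\omega)\ge\psi^+(x)-\epsilon$.

The memory is a finite set $J$ of pairs $(y,\omega)$. We call $y$ the *base point* of the pair. For fixed $p\in[1,2]$, the weight of a pair at $x$ is

$$W(x,y,\omega)=\max\big\{\|x-y\|^p,\ \ \psi^+(y)-\phi(y,\omega),\ \ \|x-y\|^p\|\nabla\phi(y,\omega)\|\big\}.$$

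The weight used in [3] is the case $p=1$. The search direction solves

$$\begin{aligned}\text{minimize }\ &\tfrac12\|d\|^2+v\\ \text{s.t. }\ &\langle\nabla f(x),d\rangle-\gamma\psi^+(x)\le v,\\ &\langle\nabla\phi(y,\omega),d\rangle-W(x,y,\omega)\le v\quad\forall\,(y,\omega)\in J.\end{aligned}\tag{2.1}$$

Write these constraints as $\langle G_j,d\rangle-W_j\le v$. The solution is unique, and the multipliers $\lambda_j\ge0$ sum to one. With $B=\sum\lambda_jW_j$, we have $d=-\sum\lambda_jG_j$ and $-v=\|d\|^2+B$ [3, Proposition 4.1]. By duality,

$$T:=\tfrac12\|d\|^2+B=\min\Big\{\tfrac12\big\|\textstyle\sum\lambda'_jG_j\big\|^2+\sum\lambda'_jW_j\ \Big|\ \lambda'\ge0,\ \sum\lambda'_j=1\Big\}.\tag{2.2}$$

In particular, $\|d\|^2\le|v|$ and $T\le|v|\le2T$.

**Algorithm A** [3]. The parameters $\gamma,\delta,\epsilon_0,M_0,N_0$ are positive, $q_0$ is a positive integer, and $X_0$ is the starting point. Loop $k$ uses $q=q_k$ and $\epsilon=\epsilon_k$. It starts from $x_0=X_k$ and $J_0=\{x_0\}\times E(x_0)$, and repeats the following steps.

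1. Solve (2.1) at $(x_i,J_i)$ to obtain $(d_i,v_i)$.
2. Make three tests. If $v_i\ge-\delta\epsilon_k$, halve the tolerance. If $\|x_i\|>N_k$, replace that threshold by $2\|x_i\|$. If $x_i$ is feasible and $f(x_i)<-M_k$, replace $M_k$ by $-2f(x_i)$. If any test succeeded, double $q$ and begin loop $k+1$ at $X_{k+1}=x_i$.
3. Obtain a step $t_i$ and a set of pairs $Y_i$ from the line search. Put $x_{i+1}=x_i+t_id_i$.
4. Delete from $J_i$ the pairs with zero multiplier. Add $Y_i$ and $\{x_{i+1}\}\times E(x_{i+1})$ to obtain $J_{i+1}$.

We call this update *selective*. The *cumulative* update omits the deletion. An *iteration* is one execution of the line search.

Both line searches use a parameter $\alpha\in(0,1)$. Call a step $t$ *terminal* if $x+td$ is feasible and either $x$ is infeasible or $f(x+td)<-M_k$. Call it *acceptable* if it is terminal or satisfies

$$\begin{cases}\psi(x+td)\le\psi(x)+\alpha tv&\text{if }\psi(x)>0,\\ f(x+td)\le f(x)+\alpha tv\ \text{ and }\ \psi(x+td)\le0&\text{if }\psi(x)\le0.\end{cases}\tag{2.3}$$

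**Line search LS1.** Given $\beta\in(0,1)$, take the first acceptable $t$ among $1,\beta,\beta^2,\dots$. If $t<1$, return $Y=\{(y,\omega)\}$, where $y=x+(t/\beta)d$ and $\omega$ is a maximizer at $y$. Otherwise $Y=\emptyset$.

**Line search LS2.** Given $\bar\alpha\in(\alpha,1)$, return $Y=\emptyset$ and an acceptable $t$. Unless $t$ is terminal, the point $x'=x+td$ must have a maximizer $\omega$ with

$$\langle\nabla\phi(x',\omega),d\rangle-W(x',x',\omega)\ge\bar\alpha v.\tag{2.4}$$

When $x$ is feasible, a nonterminal step must also give $\psi(x')<0$, and $\langle\nabla f(x'),d\rangle\ge\bar\alpha v$ may replace (2.4). The search proceeds by doubling and bisection. We use only that it halves the step as long as all trial points have been infeasible, and that it stops once its requirements are met. We take its first trial step to be $1$, and set $\beta=1/2$ when discussing it.

Two conventions complete the description. First, if several pairs yield the same inequality in (2.1), the multiplier goes to one with the most recently generated base point. Second, the set $\Omega_{q,0}(x)$ of [3] is read as the set of maximizers. As defined there it is empty at strictly feasible points, although LS2 tests one of its elements at such points. This reading does not affect our results for LS1.

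## 3. An Upper Bound

Fix a loop of Algorithm A, with either line search and either update. Let Assumption 1 hold and put $\eta=\delta\epsilon_k$. Some constraint of (2.1) always has weight zero: that of $f$ if $x$ is feasible, and that of a maximizer otherwise. Hence, by (2.2), at every iteration

$$\eta<|v_i|\le G^2.$$

Let $\theta=(1+\alpha)/2$ for LS1 and $\theta=\bar\alpha$ for LS2, and set

$$c_0=\frac{\beta\min\{\theta-\alpha,\,1-\theta\}}{(L+1)G},\qquad r_i=t_i\sqrt{|v_i|}\ \ge\ \|x_{i+1}-x_i\|.$$

A nonterminal iteration is *short* if $r_i<c_0|v_i|^{1/p}$, and *long* otherwise.

**Lemma 3.1.** If iteration $i$ is short, then $J_{i+1}$ contains a pair $(y,\omega)$ with

$$\langle\nabla\phi(y,\omega),d_i\rangle-W(x_{i+1},y,\omega)\ge\theta v_i.$$

*Proof.* Drop the index $i$. We have $t<c_0|v|^{1/p-1/2}\le c_0G<1$.

Consider LS2. If $x$ is feasible, then $\langle\nabla f(x+td),d\rangle\le v+Lt|v|<\theta v$. So (2.4) must hold, whether or not $x$ is feasible, and it gives the claim.

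Consider LS1. The step $\hat t=t/\beta$ was rejected. Since $L\hat t\le1-\alpha$, the test on $f$ in (2.3) cannot be the cause. Thus the returned pair satisfies $\phi(y,\omega)=\psi^+(y)>0$ and $\phi(y,\omega)-\phi(x,\omega)>\alpha\hat tv$. The mean value theorem gives

$$\langle\nabla\phi(y,\omega),d\rangle\ge-(\alpha+L\hat t)|v|.$$

Also $W(x+td,y,\omega)\le G(r/\beta)^p\le(Gc_0/\beta)|v|$. The claim follows because $L\hat t+Gc_0/\beta\le\theta-\alpha$. $\square$

**Lemma 3.2.** Let $c_1=(1-\theta)^2/(8G^2)$. If iteration $i$ is short and is followed by another iteration, then

$$\frac1{T_{i+1}}-\frac1{T_i}\ \ge\ c_1-16G\,r_i\,\eta^{-1-1/p}.$$

*Proof.* All pairs with positive multiplier are retained. Moving from $x_i$ to $x_{i+1}$ raises the weight of a pair with base point $y$ by at most

$$G\big((\|x_i-y\|+r_i)^p-\|x_i-y\|^p\big)\le2Gr_i\big(\|x_i-y\|^{p-1}+r_i^{p-1}\big).$$

We have $\sum\lambda_j\|x_i-y_j\|^p\le|v_i|$ and $r_i^p\le|v_i|$, and $\psi^+$ does not increase. By Hölder's inequality, the old multipliers therefore give an average weight of at most $B_i+4Gr_i|v_i|^{1-1/p}$ at $x_{i+1}$.

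Let $g$ and $W$ be the gradient and weight of the pair from Lemma 3.1. Give this pair the coefficient $\mu=(1-\theta)|v_i|/(4G^2)\le1$, and multiply the old multipliers by $1-\mu$. With the objective gradient held at $\nabla f(x_i)$, the expression minimized in (2.2) then takes a value $\hat T_{i+1}$ satisfying

$$\begin{aligned}\hat T_{i+1}&\le T_i-\mu\big(\langle g,d_i\rangle-W+|v_i|\big)+2G^2\mu^2+4Gr_i|v_i|^{1-1/p}\\&\le T_i-c_1v_i^2+4Gr_i|v_i|^{1-1/p}.\end{aligned}\tag{3.1}$$

If $f$ is affine, then $T_{i+1}\le\hat T_{i+1}$. The stated inequality follows from

$$\frac1{T_{i+1}}-\frac1{T_i}\ge\frac{T_i-T_{i+1}}{T_i^2}\qquad\text{and}\qquad \frac{|v_i|}2\le T_i\le|v_i|.$$

**For nonaffine $f$ the constant $16G$ in the statement must be enlarged**, because $\nabla f$ also changes, by at most $Lr_i$. Since $Gc_0\le1$, (3.1) gives $\hat T_{i+1}\le5|v_i|$, so the combined gradient has norm at most $4\sqrt{|v_i|}$. Moreover $Lr_i\le\sqrt{|v_i|}$, because $Lt_i\le1$. Hence

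$$T_{i+1}\le\hat T_{i+1}+5Lr_i\sqrt{|v_i|}\le\hat T_{i+1}+5LG\,r_i|v_i|^{1-1/p}.$$

The inequality therefore holds for every $f$ with $16G$ replaced by $C_1=(16+20L)G$. This is the form used below. $\square$

**Theorem 3.3.** Let Assumption 1 hold and let $1\le p\le2$. Suppose that $\psi^+(x_0)$, plus the oscillation of $f$ over the feasible iterates of loop $k$, is at most $\Delta$. With either line search and either update, the loop performs at most

$$C\big(\eta^{-1}+\Delta\,\eta^{-3/2-1/p}\big),\qquad\eta=\delta\epsilon_k,$$

iterations. The constant $C$ depends only on $G$, $L$ and the line search parameters.

*Proof.* At most two steps are terminal. Every other step lowers $\psi$ or $f$, according to (2.3), by at least $\alpha t_i|v_i|\ge\alpha r_i\sqrt\eta$. Summing over these steps gives $\sum r_i\le\Delta/(\alpha\sqrt\eta)$. The number $n_\ell$ of long iterations is thus at most $\Delta\eta^{-1/2-1/p}/(\alpha c_0)$.

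Take any finite initial sequence of iterations. Let $n_s$ of them, not counting the last, be short. We have $0<1/T_i<2/\eta$ throughout, so any iteration lowers $1/T_i$ by less than $2/\eta$. Summing the increments of $1/T_i$ gives

$$c_1n_s\le\frac2\eta\,(n_\ell+3)+C_1\,\eta^{-1-1/p}\,\frac{\Delta}{\alpha\sqrt\eta}.$$

Since $\eta<G^2$ if any iteration is performed, the result follows. $\square$

## 4. A Class of Hard Problems

A *ladder* of length $m\ge1$ and radius $R$ in $\mathbb R^{n-1}$ consists of points $u_0,\dots,u_m$, *rungs* $g_0,\dots,g_m$, and *walls* $w_1,\dots,w_\nu$ with $1\le\nu\le3$, subject to the condition below. The letter $h$ denotes any rung or wall. We say that $h$ is *tight at $i$* if $\langle h,u_i\rangle=-1$ and $h$ is a wall or one of $g_0,\dots,g_i$.

**Condition L.** For all indices for which they make sense, the following hold.

- **(L1)** $\|h\|\le1$, $\ R\le\|u_i\|\le2R$, and $\langle h,u_0\rangle\ge-10$.
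- **(L2)** $\langle w,u_i\rangle\le-1$ for each wall $w$, and $\langle g_j,u_i\rangle<0$ for $j<i$. Also $\langle g_i,u_i\rangle=-1$ and $\langle g_{i+1},u_i\rangle>0$.
- **(L3)** The vectors tight at $i$ are linearly independent. The vector $-u_i$ is a nonnegative combination of them, with positive coefficients on the rungs. A rung $g_j$, $j<i$, that is tight at $i$ is tight at $i-1$.
- **(L4)** If $j<i$ and $\langle g_j,u_i\rangle>-1$, then $j\le i-2$ and $\langle g_j,u_{i-1}\rangle<\min\{-1,\langle g_{j+1},u_{i-1}\rangle\}$.
- **(L5)** $\langle g_j,u_m\rangle$ is strictly increasing in $j$.

The ladder is *strong* if, in addition, $\langle g_j,u_i\rangle\le-1$ for $j\le i$, and $|\langle h,u_i\rangle|\le10$ for all $h$ and $i$.

The points $u_i$ will determine the successive search directions, each of which is blocked by the next rung. The walls will be local maximizers, so the algorithm sees them at every iteration. By (L4), an old rung that would improve the direction has been deleted and is not a local maximizer. Property (L5) will hide the rungs at the opposite tip.

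For the rest of this section let $1\le p<2$. Put

$$\epsilon=2^{-k}\epsilon_0,\qquad q=2^kq_0,\qquad\eta=\delta\epsilon,\qquad\kappa=\sqrt{2\eta},\qquad R=\frac1{4\sqrt\eta}.$$

Let $\bar t$ be the smallest integer power of $\beta$ such that

$$\big((1-\beta)\,\bar t\sqrt\eta/4\big)^p\ge24\eta.\tag{4.1}$$

Then $\bar t=\Theta(\eta^{1/p-1/2})$. Take $k\ge1$ so large that $\bar t\le\beta$ and $\eta<1/4$. Fix a line search, an update, and a ladder of radius $R$ with $2m+16\le q$. If the update is cumulative, the ladder must be strong.

Write $x=(z,\xi)\in\mathbb R^{n-1}\times\mathbb R$, and let

$$f(x)=1-\kappa\xi,\qquad a_h(x)=\langle h,z\rangle-\sigma(h).$$

The offsets $\sigma(h)$ are defined along with a sequence of points, which will turn out to be the first $m+1$ iterations of the algorithm.

**The first round.** Let $\zeta$ be a small positive integer power of $\beta$, meaning $\zeta=\beta^l$ with $l$ large. Put $t_i=\zeta^{m-i}$ for $-1\le i<m$, and $t_m=\bar t$. Start with $x_0=0$, and give $g_0$ and the walls the offset $t_{-1}$. For $i=0,\dots,m$, do the following.

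1. Let $F_i$ consist of the walls, $g_i$, and those $g_j$, $j<i$, for which $a_{g_{j-1}}(x_i)<a_{g_j}(x_i)$ and $a_{g_j}(x_i)\ge a_{g_{j+1}}(x_i)$. The first inequality is omitted when $j=0$.
2. Let $J_i$ consist of the pairs retained from $J_{i-1}$, if $i>0$, and the pairs $(x_i,h)$, $h\in F_i$. With LS1 and $i>0$, add $(y_i,g_i)$.
3. Solve (2.1), with $\psi^+(x_i)=0$, for $(d_i,v_i)$. A pair $(y,h)$ has gradient $(h,0)$. The middle term of its weight is $-a_h(y)$ if $y$ is one of the $x_j$, and $0$ if it is one of the $y_j$.
4. Put $x_{i+1}=x_i+t_id_i$ and $y_{i+1}=x_i+(t_i/\beta)d_i$. If $i<m$, define $\sigma(g_{i+1})$ by $a_{g_{i+1}}(x_{i+1})=-t_{-1}$.

All limits below are taken as $\zeta\to0$, with $k$ and the ladder fixed. Let

$$\rho_i=\big(\|u_i\|^2+\kappa^{-2}\big)^{-1}\in[\tfrac43\eta,\,2\eta).$$

**Lemma 4.1.** For $0\le i\le m$, we have $d_i\to\rho_i(u_i,1/\kappa)$ and $v_i\to-\rho_i$. For small $\zeta$, every rung tight at $i$ carries a positive multiplier, and no $h$ with $\langle h,u_i\rangle<-1$ does.

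*Proof.* We use induction on $i$. If $i\ge1$, the claim for smaller indices gives $z_j=t_{j-1}(\rho_{j-1}u_{j-1}+o(1))$ for $1\le j\le i$. Therefore

$$\sigma(g_j)=t_{j-1}\big(\rho_{j-1}\langle g_j,u_{j-1}\rangle+o(1)\big),\qquad1\le j\le i,\tag{4.2}$$

$$a_h(x_i)=t_{i-1}\big(\rho_{i-1}\langle h,u_{i-1}\rangle+o(1)\big)\quad\text{if $h$ is a wall or }h=g_j,\ j<i.\tag{4.3}$$

Thus all weights in $J_i$ tend to zero, as they also do for $i=0$.

Every vector tight at $i$ occurs in $J_i$. The walls and $g_i$ belong to $F_i$. The other tight rungs had positive multipliers at $i-1$, by (L3), and were retained.

No vector with $\langle h,u_i\rangle>-1$ occurs in $J_i$. Such a vector would be a rung $g_j$ with $j<i$, which is impossible for a strong ladder. With the selective update, (L4) shows that it had zero multiplier at $i-1$ and was not retained. By (L4) and (4.3), $a_{g_j}(x_i)<a_{g_{j+1}}(x_i)$, so it is not in $F_i$ either.

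Now set all weights to zero and let $\tilde u=(u_i,1/\kappa)$. Every gradient in the program has inner product at most $-1$ with $\tilde u$. By (L3), $-\tilde u$ is a nonnegative combination of $\nabla f$ and the tight gradients, all of which have inner product exactly $-1$ with $\tilde u$. The coefficients therefore sum to $\|\tilde u\|^2=1/\rho_i$. These are the optimality conditions for $(d,v)=(\rho_i\tilde u,-\rho_i)$.

Restoring the weights changes the strongly convex function $\frac12\|d\|^2+\max_j\langle G_j,d\rangle$ uniformly by $o(1)$. Hence $(d_i,v_i)$ has the stated limit. Constraints that are slack in the limit eventually have zero multiplier. The remaining distinct gradients are linearly independent, so the total multiplier of each converges. For tight rungs the limit is positive. $\square$

**The problem.** Write $x_{m+1}=(z^*,\xi^*)$, and define

$$S(z,\xi)=(z^*-z,\ \xi+\xi^*),\qquad b_h=a_h\circ S.$$

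The map $S$ is an isometry that sends $x_0$ to $x_{m+1}$. It exchanges $a_h$ with $b_h$ and lowers $f$ by the constant $\kappa\xi^*$. Form the block

$$\mathcal A=(a_{g_0},\dots,a_{g_m},\ b_{w_1},a_{w_1},\ \dots,\ b_{w_\nu},a_{w_\nu}),$$

and let $\mathcal B$ be the same block with $a$ and $b$ exchanged. The list

$$-f,\quad\mathcal A,\quad-f,\quad\mathcal B,\quad-f$$

has at most $2m+17\le q+1$ entries. Assign them, in this order, to any points of $\Omega_q$ that include $0$ and $1$. Call these points *nodes*, and define $\phi(x,\cdot)$ by linear interpolation between them.

The left local maximizers on the mesh are exactly those of the list. A point between two consecutive nodes is a maximizer only if both nodes are. The two copies of a wall constraint are the same function, and we do not distinguish them.

**Lemma 4.2.** For small $\zeta$, the points $x_0,\dots,x_{m+1}$ are strictly feasible. They are the first iterates of a loop started at $x_0$ with mesh $\Omega_q$ and tolerance $\epsilon$, provided the test on $\|x_i\|$ does not succeed.

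*Proof.* Fix $0\le i\le m$. At $x_i$ the entries fall into four groups, listed from highest to lowest.

- The $a$-constraints of the walls and of $g_0,\dots,g_i$ are negative and of size $O(t_{i-1})$. For $i=0$ they all equal $-t_{-1}$. For $i\ge1$, (4.3) and (L2) show that $a_{g_i}=-t_{-1}$ is strictly the largest.
- For $j>i$, we have $a_{g_j}(x_i)=-\sigma(g_j)(1+o(1))$. By (4.2) and (L2), this is negative and of exact order $t_{j-1}$. These values decrease strictly with $j$ and tend to zero.
- The values $b_h(x_i)$ tend to $\bar t\rho_m\langle h,u_m\rangle$, which lies in $(-\frac12,0)$. Along the rungs they increase strictly, by (L5).
- Finally, $-f(x_i)\le-\frac12$.

Every entry of the last three groups has a strictly higher neighbor in the list. Every $a_w$, and also $a_{g_i}$, is strictly higher than both of its neighbors. The entries of the first group exceed $-\epsilon$. Hence $E(x_i)$ corresponds exactly to $F_i$. By symmetry, $x_{m+1}=Sx_0$ is strictly feasible too. Lemma 4.1 gives $v_i<-\eta$, and $f>0$, so the loop does not stop.

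Consider the line search for $i<m$. For $t\ge t_i/\beta$,

$$a_{g_{i+1}}(x_i+td_i)=-t_{-1}+(t-t_i)\langle(g_{i+1},0),d_i\rangle>0,$$

so all these steps are rejected. The step $t_i$ is acceptable, because $x_{i+1}$ is feasible and $f$ is affine. At $y_{i+1}$ every entry other than $a_{g_{i+1}}$ is negative. Indeed, the first group decreases along $d_i$, and a displacement of size $O(t_i)$ is negligible for the remaining entries. So LS1 returns $(y_{i+1},g_{i+1})$. At $x_{i+1}$, the left side of (2.4) has a positive limit, so LS2 also stops at $t_i$.

For $i=m$, every $b_h$ increases along $d_m$ at a rate with a positive limit, and $b_h(x_{m+1})=-\sigma(h)\to0$. Hence all steps $t\ge\bar t/\beta$ are rejected, and $\bar t$ is acceptable. The maximizers at $x_{m+1}$ are $b$-constraints, so (2.4) holds there as well. $\square$

**Lemma 4.3.** For small $\zeta$, and under the same proviso, round $r=0,1,\dots$ of the loop visits $S^rx_0,\dots,S^rx_{m+1}$, as long as $f\ge\frac12$ at these points.

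*Proof.* Call a pair *stale* in round $r$ if its base point is $S^{r'}x_j$, $j\le m$, or $S^{r'}y_j$, $j\le m+1$, for some $r'<r$.

First disregard the stale pairs. Applying $S$ exchanges the values of the two blocks, and the entries $-f$ remain the lowest. It therefore preserves the sets $E(x)$, up to exchange of the blocks, as well as the weights, the quadratic programs and the outcomes of the line searches. The total multiplier of each gradient is unique by (L3), and our convention fixes the base point that receives it. So the deletions are preserved too. It remains to show that stale pairs are strictly slack at the predicted solutions.

Both $\xi^*$ and $\|z^*\|$ have limits of at least $\bar t\rho_mR\ge\bar t\sqrt\eta/3$. Compare a stale base point with the current iterate $S^rx_i$, $i\le m$.

- If the base point is not an image of $y_{m+1}$, the $\xi$-coordinates differ by at least $\xi^*-o(1)$.
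- An image of $y_{m+1}$ has $z$-coordinate $z^*/\beta+o(1)$ or $(1-1/\beta)z^*+o(1)$. The iterate has $z$-coordinate $o(1)$ or $z^*+o(1)$. These differ by at least $(1-\beta)\|z^*\|-o(1)$.

By (4.1), every stale pair has weight at least $24\eta$.

For a strong ladder, each gradient $(\pm h,0)$ satisfies

$$\langle(\pm h,0),d\rangle-v\le11\rho_i+o(1)<24\eta$$

at the $i$th predicted solution. So all stale pairs are strictly slack.

With the selective update, it suffices to check the first program of each round, since slack pairs are then deleted. Use coordinates in which the new round is round $0$. Pairs retained from the previous round have gradients $(-h,0)$, and the same estimate follows from $\langle h,u_0\rangle\ge-10$.

The only other stale pair is the one returned by LS1 after the step $\bar t$. At $y_{m+1}$, the $a$-constraints and $-f$ are negative, and

$$b_h(y_{m+1})\to-(1/\beta-1)\,\bar t\rho_m\langle h,u_m\rangle>0.$$

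By (L5), the maximizer corresponds to $g_0$ or to a wall. In the coordinates of the new round, its gradient is thus $(h,0)$ with $\langle h,u_0\rangle\le-1$. This pair is strictly slack as well. $\square$

**Proposition 4.4.** After a translation of the variables, there is a strictly feasible $X_0$ from which Algorithm A reaches loop $k$ with $\epsilon_k=\epsilon$ and $q_k=q$. In that loop it completes at least

$$\lfloor1/(4\eta\bar t)\rfloor=\Omega(\eta^{-1/2-1/p})$$

rounds of $m+1$ iterations each. The problem is linear in $x$. It satisfies the hypotheses of [3], and those of Theorem 3.3 with $G=1$, $L=0$ and $\Delta=1$.

*Proof.* Each round lowers $f$ by $\kappa\xi^*\to\bar t\rho_m<2\eta\bar t$. Since $f(x_0)=1$, Lemma 4.3 yields the stated number of rounds, once the test on the norm is dealt with.

Translate $x_0$ to a point $X_0$ whose norm exceeds both $N_0$ and the length of the path traced in these rounds. At $X_0$, (2.2) gives $|v|\le\|\nabla f\|^2=2\delta\epsilon$ on every mesh. Hence loops $0,\dots,k-1$ end immediately, and each halves the tolerance. Loop $0$ also sets the norm threshold to $2\|X_0\|$, which the path never exceeds.

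All gradients are constant in $x$ and have norm at most one. The iterates of loop $k$ are feasible, so the constraint $-f\le0$ keeps $f$ in $[0,1]$. Finally, if $\phi(x,\omega)\ge0$, then $\langle\nabla\phi(x,\omega),X_0-x\rangle<0$. This gives the constraint qualification of [3]. $\square$

## 5. Three Ladders

The first ladder has length of order $R^2$ in only four dimensions. Each rung is balanced by a wall that was slack one step earlier, and the three walls take this role in turn.

**Proposition 5.1.** If $1\le m\le R^2/12$, there is a ladder of length $m$ and radius $R$ in $\mathbb R^4$.

*Proof.* Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$, with indices taken modulo 3, and let $\mathbf 1$ be their sum. The walls are $(-e_r,0)$. Put $s_i=\sqrt{R^2+12i}\in[R,\sqrt2R]$, and define

$$u_i=(\mathbf 1+e_i,\ s_i)\quad(i<m),\qquad u_m=(\mathbf 1,\ s_m),$$

$$\mu_j=\|u_j\|^2-\tfrac12s_j^2,\qquad g_j=\frac{\tfrac12s_j^2\,(e_{j-1},0)-u_j}{\mu_j}.$$

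Thus $\mu_j=\frac12s_j^2+6$ for $j<m$, and $\mu_m=\frac12s_m^2+3$. Also $\langle g_j,u_j\rangle=-1$.

We have $R\le\|u_i\|\le2R$ and $\|\mu_jg_j\|^2\le\frac14s_j^4+6<\mu_j^2$. Moreover $\langle g_j,u_0\rangle\ge-4R^2/\mu_j\ge-8$. The inner product of a wall with any $u_i$ is $-1$ or $-2$. This proves (L1).

Let $D_{ji}=s_j(s_i-s_j)$. For $j<m$, direct computation gives

$$\mu_j\big(\langle g_j,u_i\rangle+1\big)=\begin{cases}-D_{ji},&i<m,\ i\equiv j,\\ 1-D_{ji},&i<m,\ i\equiv j+1,\\ \frac12s_j^2+1-D_{ji},&i<m,\ i\equiv j-1,\\ 2-D_{ji},&i=m.\end{cases}\tag{5.1}$$

For $j<i$, the relations $s_i^2-s_j^2=12(i-j)$ and $s_i\le\sqrt2s_j$ imply

$$4<D_{ji}<\tfrac12s_j^2,\qquad D_{ji}-D_{j+1,i}=12\Big(1-\frac{s_i}{s_j+s_{j+1}}\Big)>3.\tag{5.2}$$

Hence, for $j<i$, we have $\langle g_j,u_i\rangle<-1$ except in the third case of (5.1). In that case $\mu_j\langle g_j,u_i\rangle=-5-D_{ji}$. For $i>j$ this puts $\langle g_j,u_i\rangle$ in $(-1,0)$. For $i=j-1$ it is positive, because $-D_{j,j-1}>6$. Likewise $\mu_m\langle g_m,u_{m-1}\rangle=-4-D_{m,m-1}>0$. This proves (L2).

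The only rung tight at $i$ is $g_i$. Its last coordinate is nonzero, so it is independent of the walls. The identity $-u_i=\mu_ig_i+\frac12s_i^2(-e_{i-1},0)$ then gives (L3).

The hypothesis of (L4) holds only when $i<m$ and $i\equiv j-1$. Then $j\le i-2$ and $i-1\equiv j+1$. By (5.1) and (5.2),

$$\langle g_j,u_{i-1}\rangle+1=-\frac{D_{j,i-1}-1}{\mu_j}<-\frac{D_{j+1,i-1}}{\mu_{j+1}}=\langle g_{j+1},u_{i-1}\rangle+1\le0,$$

which is (L4).

Finally, $(D_{jm}-2)/\mu_j$ is positive and strictly decreasing for $j<m$. Together with $\langle g_m,u_m\rangle=-1$, this gives (L5). $\square$

The second ladder uses one new coordinate per step, a device that goes back to Nemirovski and Yudin [14].

**Proposition 5.2.** If $27\le m\le R^2/12$, there is a strong ladder of length $m$ and radius $R$ in $\mathbb R^{m+1}$.

*Proof.* Let $e_0,\dots,e_{m-1}$ be the unit vectors of $\mathbb R^m$. Take the single wall $w=(0,-1/R)$, and for $i<m$ put

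$$g_i=(-\tfrac12e_i,\ 1/R),\qquad u_i=\big(4(e_0+\dots+e_i),\ R\big).$$

For $i,j<m$, the product $\langle g_j,u_i\rangle$ is $-1$ if $j\le i$ and $1$ otherwise. Also

$$-u_i=8(g_0+\dots+g_i)+(R^2+8i+8)\,w.$$

For the last step, let $c\in\mathbb R^m$ have coordinates $c_j=6-j/m$, and let $\mu=\frac12\sum c_j(c_j-4)$. Then $2\le\|c\|^2/\mu\le10$. Put

$$u_m=(c,R),\qquad g_m=\Big(-\frac c\mu,\ \frac{\|c\|^2/\mu-1}R\Big).$$

We get $\langle g_m,u_m\rangle=-1$, $\ \langle g_m,u_{m-1}\rangle=1$, and $|\langle g_m,u_i\rangle|\le9$ for all $i$. Furthermore,

$$\|g_m\|\le\frac2{\sqrt m}+\frac9R<1,\qquad-u_m=\mu g_m+(R^2+\|c\|^2-\mu)\,w.$$

For $j<m$, the product $\langle g_j,u_m\rangle=-2+j/(2m)$ is increasing in $j$ and less than $-1$. Finally, $R^2\le\|u_i\|^2\le R^2+36m\le4R^2$. These facts give (L1)–(L3), (L5) and the two properties of a strong ladder. The hypothesis of (L4) never holds. $\square$

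The third ladder is shorter, but its rungs are evenly spaced along a segment.

**Proposition 5.3.** If $1\le m\le R/4-1$, there is a ladder of length $m$ and radius $R$ in $\mathbb R^2$, with one wall and with $\|g_{j+1}-g_j\|=2/R$.

*Proof.* Take

$$w=(0,-1/R),\qquad g_j=\big(-\tfrac12,\ (2j+1)/R\big),\qquad u_i=(4i+4,\ R).$$

Then $\langle w,u_i\rangle=-1$ and $\langle g_j,u_i\rangle=2(j-i)-1$. Only $w$ and $g_i$ are tight at $i$, and

$$-u_i=(8i+8)\,g_i+\big(R^2+(8i+8)(2i+1)\big)\,w.$$

Condition L follows. $\square$

Inserting the three ladders into Proposition 4.4 gives the main result.

**Theorem 5.4.** Fix $p\in[1,2)$, either line search, and all parameters of Algorithm A, with the conventions of Section 2. There is $c>0$ such that, for every sufficiently large $k$, each of the following occurs for some problem $P$ that is linear in $x$ and some strictly feasible $X_0$. In each case $\epsilon_k=2^{-k}\epsilon_0$, the hypotheses of [3] hold, and Theorem 3.3 applies with $G=\Delta=1$ and $L=0$.

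**(a)** With the selective update and $n=5$, loop $k$ performs at least $c\,\epsilon_k^{-3/2-1/p}$ iterations and evaluates at least $c\,\epsilon_k^{-5/2-1/p}$ constraint gradients.

**(b)** With the cumulative update and $n=O(1/\epsilon_k)$, loop $k$ performs at least $c\,\epsilon_k^{-3/2-1/p}$ iterations.

**(c)** With the selective update and $n=3$, loop $k$ performs at least $c\,\epsilon_k^{-1-1/p}$ iterations. Here $\nabla\phi$ is $64$-Lipschitz in $\omega$, and there are only three left local maximizers at each of these iterations.

In particular, the algorithm of [3], for which $p=1$, has worst-case exponent exactly $5/2$ under the hypotheses of Theorem 3.3.

*Proof.* For (a) and (b), take

$$m=\min\{\lfloor R^2/12\rfloor,\lfloor q/4\rfloor\}=\Theta(1/\epsilon_k).$$

The iteration counts follow from Propositions 4.4, 5.1 and 5.2.

For the gradient count in (a), let $j\equiv i \pmod 3$ and $j\le i-3$. By (5.1) and (5.2), $\langle g_j,u_{i-1}\rangle>-1$, while the products for the neighboring rungs are below $-1$. By (4.3), $g_j\in F_i$. Thus at least $\lfloor i/3\rfloor$ gradients are evaluated at the $i$th point of each round, and $\Omega(m^2)$ in the whole round.

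For (c), use Proposition 5.3 with $m=\lfloor R/4\rfloor-1=\Theta(\epsilon_k^{-1/2})$. The list has $2m$ gaps between consecutive rungs and eight other gaps. Give each rung gap $\lfloor q/(4m)\rfloor$ mesh cells, and each other gap at least $\lfloor q/16\rfloor$ cells. For large $k$, their lengths are at least $1/(8m)$ and $1/32$ respectively. The Lipschitz constant of $\nabla\phi$ in $\omega$ is then at most $\max\{16m/R,\,64\}=64$.

By (4.3) and the proof of Lemma 4.2, the rung constraints at $x_i$ increase up to $g_i$ and then decrease. So the only left local maximizers are $g_i$ and the two copies of the wall. $\square$

## 6. Discussion

In the worst case, selecting gradients as in [3] costs more than not selecting them. Suppose that all pairs $(x_i,\omega)$, $\omega\in\Omega_q$, are put into $J_i$. For $t\le1$, (2.1) then gives

$$\phi(x+td,\omega)\le\psi^+(x)+tv+\tfrac12Lt^2|v|,$$

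with a corresponding inequality for $f$ at feasible points. The steps of LS1 are therefore bounded away from zero, and for fixed $\Delta$ a loop has $O(1/\epsilon)$ iterations. When $q$ is proportional to $1/\epsilon$, it uses $O(\epsilon^{-2})$ gradients. For Algorithm A with $p=1$ on such a mesh, Theorems 3.3 and 5.4(a) give a worst case of $\Theta(\epsilon^{-7/2})$ gradients.

Unlimited storage does not lower the dimension-free exponent, by Theorem 5.4(b), but a change of weight does. With $p=2$, Theorem 3.3 gives $O(\epsilon^{-2})$ iterations. Our lower bound does not cover this endpoint.

The change of weight has a price. When the test $v\ge-\eta$ succeeds, the base points lie at average distance at most $\eta^{1/p}$ from $x$. The gradient residual at $x$ is thus $O(\sqrt\eta)$ for every $p\le2$, but the resulting bound on the complementarity residual weakens from $O(\eta)$ to $O(\eta^{1/p})$.

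The examples describe the worst case and not typical performance. They depend on the tolerance, their feasible sets are long and thin, and their offsets span so many scales that exact arithmetic is needed. They make no claim about methods that re-evaluate remembered constraints at the current iterate, such as that of Zhou and Tits [15].

Two questions remain open. One is whether fewer than five variables suffice for the exponent $5/2$. The other is the exact exponent when $\nabla\phi$ is uniformly Lipschitz in $\omega$. For the algorithm of [3], our results place it between $2$ and $5/2$.

## References

[1] E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 21, pp. 184–193, 1976.

[2] C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 25, pp. 49–54, 1980.

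[3] E. R. Panier and A. L. Tits, "Globally Convergent Algorithms for Semi-Infinite Optimization Problems Arising in Engineering Design," Systems Research Center, University of Maryland, Report SRC TR 87-28, 1987.

[4] R. Mifflin, "An Algorithm for Constrained Optimization with Semismooth Functions," *Math. Oper. Res.*, 2, pp. 191–207, 1977.

[5] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*. Springer-Verlag, 1985.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," *SIAM J. Optim.*, 20, pp. 2833–2852, 2010.

[7] K. C. Kiwiel, "Efficiency of Proximal Bundle Methods," *J. Optim. Theory Appl.*, 104, pp. 589–603, 2000.

[8] M. Díaz and B. Grimmer, "Optimal Convergence Rates for the Proximal Bundle Method," arXiv:2105.07874, 2021.

[9] D. Davis and D. Drusvyatskiy, "Stochastic Model-Based Minimization of Weakly Convex Functions," *SIAM J. Optim.*, 29, pp. 207–239, 2019.

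[10] J. Liang, R. D. C. Monteiro and H. Zhang, "Proximal Bundle Methods for Hybrid Weakly Convex Composite Optimization Problems," arXiv:2303.14896, 2023.

[11] J. Li and S. Pan, "Optimal Oracle Complexity for Weakly Convex Optimization," arXiv:2608.03246, 2026.

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions," in *Proc. 37th International Conference on Machine Learning*, 2020.

[13] P. Wolfe, "A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions," *Math. Programming Study*, 3, pp. 145–173, 1975.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] J. L. Zhou and A. L. Tits, "An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions," *SIAM J. Optim.*, 6, pp. 461–487, 1996.
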